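# Minimax Rates of Estimating Approximate Differential Privacy over Random Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Oh showed that, for one pair of neighboring databases, the privacy parameter $\delta$ of a black-box mechanism with $S$ outputs can be estimated from $n$ samples with mean squared error of order $e^\varepsilon S/(n\ln n)$ in the high-dimensional regime. This amplifies the effective sample size by a factor $\ln n$. They suggested combining their estimator with routines that select databases at random. We determine how much of the amplification survives when the target is the average of $\delta$ over random pairs.

Suppose that $e^\varepsilon S^{1+c}\le n\le S^C$ for constants $c,C>0$, and that $n$ samples in expectation are requested in $r$ adaptive rounds. For every fixed $r$, the minimax mean squared error is of order
$$\frac{e^\varepsilon S}{n\,(\ln n)^{1-1/r}} .$$
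Thus every non-adaptive estimator loses the whole amplification, and no fixed number of rounds restores it. With $\lceil\ln\ln n\rceil$ rounds, the average over arbitrarily many pairs can be estimated at the single-pair rate. This number of rounds is optimal up to a factor $O(\ln\ln\ln n)$.

## 1 Introduction

A black-box privacy audit runs a mechanism repeatedly on two neighboring databases and compares the outputs. If the two output distributions on $[S]=\{1,\dots,S\}$ are $P$ and $Q$, then the smallest $\delta$ such that $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$ is
$$d_\varepsilon(P\|Q)=\sum_{i=1}^S[p_i-e^\varepsilon q_i]^+ .$$
Liu and Oh [LO19] found that the plug-in estimator of this quantity has worst-case mean squared error of order $e^\varepsilon S/n$. When $\ln n\lesssim\ln S$, the optimal order is $e^\varepsilon S/(n\ln n)$.

One pair of databases says little about a mechanism, and an auditor cannot check every pair. Liu and Oh therefore point to audits on random or typical databases [DJRT13, GM18], with their estimator as a subroutine. The auditor must then divide its samples among the pairs. We show that the best possible gain over the rate $e^\varepsilon S/n$ depends on how many times this division can be revised.

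**Problem formulation.** A prior over ordered pairs of neighboring databases induces a distribution $\Pi$ of $(P,Q)$, which we call the *population*. We want to estimate
$$\bar d_\varepsilon(\Pi)=\mathbb E_{(P,Q)\sim\Pi}\big[d_\varepsilon(P\|Q)\big].$$
By Markov's inequality, a random pair violates the $(\varepsilon,\delta)$ inequality with probability at most $\bar d_\varepsilon/\delta$. This is a guarantee of the kind used in random differential privacy [HRW12].

The same quantity arises for one fixed pair of databases when the mechanism publishes a data-independent seed, such as a hash function, which the auditor can replay. Then $(P,Q)$ are the output laws given the seed, and $\bar d_\varepsilon$ is exactly the divergence between the complete outputs.

Let $(P^{(j)},Q^{(j)})$, $j\ge1$, be hidden independent draws from an unknown $\Pi$. In one *round*, an estimator requests finitely many new samples from any of these distributions. The requests may depend on its own randomness and on the samples from earlier rounds. As in [LO19], the budget $n$ bounds the expected total number of samples. Define
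$$R_r=\inf_{\hat d}\ \sup_\Pi\ \mathbb E\big[(\hat d-\bar d_\varepsilon(\Pi))^2\big],$$
where the infimum is over $r$-round estimators that respect the budget for every $\Pi$. We write $R_\infty$ when the number of rounds is unrestricted.

Throughout, we fix $C>1$ and assume
$$\varepsilon\ge0,\qquad S\ge S_0(C),\qquad e^\varepsilon S\ln^2S\le n\le S^C, \tag{1}$$
where $S_0(C)$ is a sufficiently large constant. We put
$$L=\ln\frac{n}{e^\varepsilon S},\qquad M=\frac{n\ln S}{e^\varepsilon S}.$$
Under (1), $M\ge\ln^3S$ and $\ln M\asymp L$. The single-pair rate is $1/M\asymp e^\varepsilon S/(n\ln n)$.

**Contributions.** Under (1), we prove for every $r\ge1$ that
$$\max\{1,\ r^{-9}L^{1/r}\}\,\frac{e^\varepsilon S}{n\ln n}\ \lesssim\ R_r\ \lesssim\ L^{1/r}\,\frac{e^\varepsilon S}{n\ln n}.$$
The constants depend only on $C$, so the bounds match for each fixed $r$. The lower bound holds even when $P$ is known and is the same for all pairs. The upper bound assumes nothing about the population.

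For comparison, suppose that we average the estimator of [LO19] over $k$ pairs, with $n/k$ samples each. Its guarantee gives an error bound of order $1/k+k/M$, which is at best $M^{-1/2}$.

**Related work.** Gilbert and McMillan [GM18] test random differential privacy by repeating a two-database tester on independent pairs. Logarithmic gains in estimating non-smooth functionals appear in [CL11, VV11, WY16], and in [JHW18] for total variation distance. Like [JHW18, LO19], we estimate a polynomial of logarithmic degree without bias and measure distances between square roots of probabilities. Canonne, Jain, Kamath and Li [CJKL22] study tolerant testing, where a few large discrepancies can imitate many small ones. Our lower bound iterates this effect.

Estimating $\bar d_\varepsilon$ is a nested Monte Carlo problem. We use multilevel differences [Gil08], in the randomized form of McLeish [McL11] and Rhee and Glynn [RG15]. Giles and Goda [GG19] and Giles and Haji-Ali [GH19] treat non-smooth nested expectations under conditions that limit the mass near the singularity. The latter choose the inner sample sizes adaptively.

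Lower bounds for adaptive sampling from populations of coins or Gaussian arms are given in [LV21, WBHJT22]. The preprint [Cur27] combines perturbations at several scales around one point, as we also do. In those settings each member of the population is a scalar. Here each member has many coordinates, so a cheap measurement can predict whether an expensive one is worthwhile.

Round hierarchies are known in property testing [CG18]. Arguments that force some round to skip a scale are familiar from batched bandits [PRCS16]. We know of no earlier minimax rate for $\bar d_\varepsilon$, or of a trade-off between rounds and sample size amplification.

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $C$, unless stated otherwise. We write $\mathcal F\nu(u)=\int e^{\mathrm iux}\,\nu(dx)$ for the Fourier transform, $\delta_0$ for the unit mass at zero, and $\mathrm{TV}$ for total variation distance. We identify a density with its measure. We let $N(z)=\min\{1,z^{-4}\}$, with $N(0)=1$.

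## 2 Estimating the average privacy guarantee from samples

### 2.1 An estimator with $r$ rounds

The difficult symbols are the *near-ties*, for which $p_i$ is close to $e^\varepsilon q_i$. Resolving relative differences of size $2^{-l}$ takes about $4^le^\varepsilon S/\ln S$ samples. We call this *level* $l$. There are about $L$ relevant levels, and one pair cannot have most of its near-ties at all of them. Our estimator measures the squared size of the unresolved near-ties and uses it as the probability of continuing to finer levels.

#### 2.1.1 Statistics for one pair

Fix $(P,Q)$, and write $x_i=p_i$, $y_i=e^\varepsilon q_i$ and $\Delta_i=x_i-y_i$. A *batch of size $m$* consists of $\mathrm{Poi}(m)$ samples from $P$ and $\mathrm{Poi}(e^\varepsilon m)$ samples from $Q$. It gives independent counts $X_i\sim\mathrm{Poi}(mx_i)$ and $Y_i\sim\mathrm{Poi}(my_i)$.

Let $t=\lceil c_0\ln S\rceil$, where $c_0$ is a small universal constant chosen in Section 3.2.1. Level $l$ uses batches of size $m_l=4^lS/t^2$. From independent samples, it computes the following for every $i$.

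- From $7t$ batches, it computes the statistics $\hat H_i$ and $\hat\chi_i$ of Lemma 1 below. The first estimates $\mathbb I\{\Delta_i>0\}$, and the second detects a near-tie.
- From two more batches, it computes two copies $\hat\Delta_i,\hat\Delta_i'$ of $(X_i-Y_i)/m_l$.
- From $\mathrm{Poi}(\sqrt S)$ samples of $P$, it computes the indicator $O_i$ that $i$ does not appear.

Using two independent repetitions of this procedure, one for each statistic, set
$$\hat d_l=\sum_i\hat\Delta_i\hat H_i,\qquad \hat v_l=S\sum_i\hat\Delta_i\hat\Delta_i'\hat\chi_iO_i .$$
Different levels use independent samples. The expected cost of level $l$ is $\lesssim4^le^\varepsilon S/\ln S$.

#### 2.1.2 Allocating the samples

Given a top level $K\ge1$, put $b=\max\{1,\lceil(\log_4K)/r\rceil\}$ and
$$\hat V_l=\frac{4^{-l}}K+8^{-l}+\Big[\sum_{j=0}^l8^{j-l}\hat v_j\Big]^+,\qquad \pi_l=\min\Big\{4^{-l},\ \min_{0\le j\le l-b}\hat V_j\Big\}. \tag{2}$$
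An empty minimum is $+\infty$. The sequence $\pi_l$ is non-increasing and $\pi_0=1$. Since $4^{rb}\ge K$,
$$4^{-l}\ \ge\ \pi_l\ \ge\ 4^{-l}\min\{1,4^b/K\}\ \ge\ 4^{-l-(r-1)b}. \tag{3}$$

> **Algorithm 1: Average privacy estimator with $r$ rounds**
>
> For each of $4^K$ pairs, independently and in parallel:
>
> 1. Draw $U$ uniformly from $(0,1]$, and let $l^*=\lfloor\log_4(1/U)\rfloor$.
> 2. In round $k=1,\dots,r$, run each level $0\le l\le\min\{K,\,l^*-(r-k)b\}$ that has not yet been run and satisfies $U\le\pi_l$.
> 3. With $\hat d_{-1}=0$, compute $Z=\sum_{l=0}^K\mathbb I\{U\le\pi_l\}\,(\hat d_l-\hat d_{l-1})/\pi_l$.
>
> Output the average of the $4^K$ values of $Z$.

Step 2 uses only available information. In round 1, the condition $U\le\pi_l$ holds automatically by (3). In a later round, $\pi_l$ depends only on levels up to $l-b$, which were considered in earlier rounds. If one of those levels was not run, then $U>\pi_l$ by monotonicity. Finally, $U>\pi_l$ for all $l>l^*$. Hence a level $l\le K$ is run exactly when $U\le\pi_l$.

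**Theorem 1.** *Assume (1). For every $r\ge1$ there is a choice of $K$ for which Algorithm 1 uses at most $n$ samples in expectation, and its output satisfies*
$$\sup_\Pi\ \mathbb E\big[(\hat d-\bar d_\varepsilon(\Pi))^2\big]\ \lesssim\ L^{1/r}\,\frac{e^\varepsilon S}{n\ln n}.$$

The proof is in Section 3.2.

### 2.2 A matching lower bound for each fixed number of rounds

**Theorem 2.** *Assume (1). Then*
$$R_\infty\gtrsim\frac{e^\varepsilon S}{n\ln n},\qquad\text{and}\qquad R_r\gtrsim\frac{L^{1/r}}{r^{9}}\,\frac{e^\varepsilon S}{n\ln n}\quad\text{for every } r\ge1 .$$
*Both bounds hold for populations in which $P$ is one fixed, known distribution.*

The proof is in Section 3.3. The hard population has $K\asymp L$ scales, and a pair is informative at a given scale with probability $1/K$. Put $B=K^{1/r}$. An informative pair is recognized through $r$ tests, each passed with probability $1/B$, and is then read by a final measurement. Each of these $r+1$ steps costs $B$ times as much as the previous one. An estimator with $r$ rounds must pay for two consecutive steps at once, which wastes a factor $B$.

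The lower bound also applies to a known prior that is uniform on at least $n$ disjoint pairs of databases, even if the auditor chooses pairs by name. To see this, define the mechanism by giving each pair an independent draw from the hard population. The auditor's view is unchanged. The realized average differs from $\bar d_\varepsilon(\Pi)$ by at most $1/n=o(1/M)$ in mean square.

**Corollary 3.** *Assume (1), and suppose that $n\ge e^\varepsilon S^{1+c}$ for a constant $c>0$. For each fixed $r$, with constants depending on $c,C,r$,*
$$R_r\asymp\frac{e^\varepsilon S}{n(\ln n)^{1-1/r}} .$$
*For $r\ge\ln\ln n$, we have $R_r\asymp e^\varepsilon S/(n\ln n)$. Attaining this last rate within a constant factor requires $r=\Omega(\ln\ln n/\ln\ln\ln n)$.*

Indeed, $L\asymp\ln n$ in this range, and $L^{1/r}\le e$ when $r\ge\ln\ln n$. Conversely, $L^{1/r}=O(r^9)$ implies $\ln L=O(r\ln(r+1))$.

## 3 Proof

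### 3.1 Auxiliary lemmas

#### 3.1.1 A lemma on comparing two Poisson means

**Lemma 1.** *There is a universal $A_1\ge2$ with the following property. For every integer $t\ge2$, there are functions $\hat H,\hat\chi$ of $7t$ independent copies of $(X,Y)\sim\mathrm{Poi}(\lambda)\times\mathrm{Poi}(\lambda')$, bounded in absolute value by $A_1^t$, such that for all $\lambda,\lambda'\ge0$,*
$$|\mathbb E\hat H-h|\lesssim N(t\theta),\qquad \mathbb I\{t\theta\le1\}\lesssim\mathbb E\hat\chi\lesssim N(t\theta),\qquad \mathbb P(\hat H\ne h\text{ or }\hat\chi\ne0)\le te^{-\theta^2}.$$
*Here $h=\mathbb I\{\lambda>\lambda'\}$ and $\theta=|\sqrt\lambda-\sqrt{\lambda'}|$.*

*Proof.* Write $a=\mathbb P(X>Y)=\sin^2\alpha$ and $a'=\mathbb P(X<Y)=\sin^2\alpha'$, with $\alpha,\alpha'\in[0,\pi/2]$. We first show that, for $\lambda\ge\lambda'$,
$$\min\{\theta,1\}\lesssim\alpha-\alpha'\le\sqrt2\,\theta,\qquad 1-a\le e^{-\theta^2}. \tag{4}$$
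The case $\lambda=\lambda'$ is trivial, so let $\lambda>\lambda'$. The last inequality is the Chernoff bound for $X-Y$.

The Hellinger affinity between the laws of $(X,Y)$ and $(Y,X)$ is $e^{-\theta^2}$. By data processing,
$$e^{-\theta^2}\le\cos(\alpha-\alpha')\le e^{-(\alpha-\alpha')^2/2},$$
which gives the upper bound.

For the lower bound, we use $\alpha-\alpha'\ge\sqrt a-\sqrt{a'}$ and the identity
$$\mathbb P(X-Y=-k)=(\lambda'/\lambda)^k\,\mathbb P(X-Y=k),\qquad k\ge1 .$$
If $\lambda\le1$, then $a'\le a\lambda'/\lambda$ and $a\ge\lambda e^{-2}$. Hence $\sqrt a-\sqrt{a'}\ge\theta/e$.

If $\lambda\ge1$, then
$$\mathbb P(X-Y\ge\sqrt\lambda)\ge\mathbb P(X\ge\lambda+3\sqrt\lambda)\,\mathbb P(Y\le\lambda+2\sqrt\lambda)\gtrsim1,$$
by the central limit theorem and Chebyshev's inequality. Also $(\lambda'/\lambda)^k\le e^{-\theta}$ for $k\ge\sqrt\lambda$. Thus $2(\sqrt a-\sqrt{a'})\ge a-a'\gtrsim1-e^{-\theta}$. This proves (4).

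Next consider the Jackson kernel $J(u)=(\sin tu/(t\sin u))^6$. It is an even trigonometric polynomial in $2u$ of degree at most $3t$, with values in $[0,1]$. We have $J(u)\lesssim(1+t|u|)^{-6}$ for $|u|\le\pi/2$, and $J(u)\gtrsim1$ for $|u|\le\sqrt2/t$.

Let $W,W'$ be independent, with density proportional to $J$ on $[-\pi/2,\pi/2]$. Then $\mathbb P(|W|\ge u)\lesssim(1+tu)^{-5}$. Define
$$F=\mathbb P\big(\sin^2(\alpha+W)>\sin^2(\alpha'+W')\big),\qquad G=\tfrac12\big(J(\alpha-\alpha')+J(\alpha+\alpha')\big).$$
Both are trigonometric polynomials in $2\alpha$ and $2\alpha'$, even in each variable. They are therefore polynomials in $(a,a')$, of degree at most $3t$ in each variable, with values in $[0,1]$ on $[0,1]^2$.

The map $u\mapsto\arcsin|\sin u|$ is $1$-Lipschitz. So shifts smaller than $|\alpha-\alpha'|/2$ preserve the comparison that defines $F$. Also $a+a'\le1$ gives $|\alpha-\alpha'|\le\alpha+\alpha'\le\pi/2$. By (4) and symmetry,
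$$|F-h|+G\lesssim(1+t\min\{\theta,1\})^{-5},\qquad G\gtrsim1\ \text{ if }t\theta\le1. \tag{5}$$

Expand $F$ and $G$ in products of shifted Chebyshev polynomials. Each coefficient has absolute value at most $4$. The monomial coefficients of the shifted Chebyshev polynomial of degree $k$ have absolute sum at most $6^k$. Hence the monomial coefficients of $F$ and of $G$ have absolute sum at most $A_1^t$, for a universal $A_1$.

Replace each monomial $a^j(a')^k$ by the indicator that $X>Y$ in copies $1,\dots,j$ and $X<Y$ in copies $3t+1,\dots,3t+k$. This gives unbiased estimators $\hat F,\hat G$ bounded by $A_1^t$. Let $I^+$ indicate that $X>Y$ in all of the last $t$ copies, and let $I^-$ indicate that $X<Y$ in all of them. Set
$$\hat H=I^++(1-I^+-I^-)\hat F,\qquad\hat\chi=(1-I^+-I^-)\hat G .$$

We check the upper bounds for $\lambda>\lambda'$. The reverse case is symmetric, and the case $\lambda=\lambda'$ is trivial. The third claim follows from $1-a^t\le te^{-\theta^2}$. Moreover,
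$$|\mathbb E\hat H-1|+\mathbb E\hat\chi\le(a')^t+\min\{1,te^{-\theta^2}\}\,(|F-1|+G).$$
For $\theta\le1$, use $a'\le1/2$ and (5). For $\theta\ge1$, the right side is $\lesssim e^{-t\theta^2}+t^{-4}e^{-\theta^2}$. In both cases it is $\lesssim N(t\theta)$.

Finally, if $t\theta\le1$, then $|a-a'|\le|\alpha-\alpha'|\le\sqrt2/2$. Thus $a^t+(a')^t\le\max\{a,a'\}\le0.86$, and (5) gives $\mathbb E\hat\chi\gtrsim1$. ∎

#### 3.1.2 A lemma on indistinguishable priors

Let $S'=\lfloor(S-1)/2\rfloor\ge S/3$, and let $P$ be uniform on $[2S']$. For $\phi\in\mathbb R^{S'}$ and $i\in[S']$, define
$$Q_\phi(2i-1)=\frac{1+\sin\phi_i}{2e^\varepsilon S'},\qquad Q_\phi(2i)=\frac{1-\sin\phi_i}{2e^\varepsilon S'},\qquad Q_\phi(S)=1-e^{-\varepsilon}.$$
Any remaining symbol has mass zero. Given a probability measure $\nu$ on $\mathbb R$, draw the $\phi_i$ independently from $\nu$. Then
$$\mathbb E\,d_\varepsilon(P\|Q_\phi)=\Phi(\nu):=\frac12\int|\sin x|\,\nu(dx).$$
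We extend $\Phi$ linearly to signed measures. Let $F_\nu^m$ be the marginal law of $m$ samples from this random $Q_\phi$. Put
$$D=3C+1,\qquad\gamma=\frac{e^\varepsilon S}{36D\ln S}.$$

**Lemma 2.** *Let $T\ge2D\ln S$ and $m\le\gamma T^2$. If $\mathcal F\nu=\mathcal F\nu'$ on $[-T,T]$, then*
$$\mathrm{TV}(F_\nu^m,F_{\nu'}^m)\le(2m+S)S^{-D}.$$

*Proof.* For each sample, reveal whether it equals $S$, and otherwise which block $\{2i-1,2i\}$ contains it. The law of this information does not depend on $\phi$. Given it, the blocks are independent, and block $i$ shows some number $k_i$ of signs with mean $\sin\phi_i$.

The law of $k\ge1$ signs with mean $\sin u$ is the vector
$$f(u)=\Big(\prod_{j\le k}\frac{1+w_j\sin u}2\Big)_{w\in\{\pm1\}^k}.$$
It is a trigonometric polynomial $\sum_{|j|\le k}f_je^{\mathrm iju}$. Since $|1\pm\sin(u+\mathrm iy)|=\cosh y\pm\sin u$,
$$\|f(u+\mathrm iy)\|_1=(\cosh y)^k\le e^{ky^2/2}.$$
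Shifting the contour in the formula for $f_j$ gives
$$\|f_j\|_1\le\inf_{y\ge0}e^{-|j|y+ky^2/2}=e^{-j^2/(2k)}.$$
Only frequencies $T<|j|\le k$ distinguish the two mixtures. Their total variation distance is therefore at most $2ke^{-T^2/(2k)}$.

Put $k_*=T^2/(2D\ln S)\ge2D\ln S$. If every $k_i\le k_*$, then the distances of all the blocks sum to at most $2mS^{-D}$. Each $k_i$ is binomial with mean at most $k_*/6$. The Chernoff bound gives $\mathbb P(k_i>k_*)\le2^{-k_*}\le S^{-D}$, and a union bound finishes the proof. ∎

### 3.2 Proof of Theorem 1

We consider $1\le K\le\ln M$, so that $K\le C\ln S$. Fix a pair and put $d=d_\varepsilon(P\|Q)$. Expectations are conditional on the pair until the last step. For the analysis, we generate the statistics of all levels, including those that are not run.

Let $s_i=\sqrt S\,|\sqrt{x_i}-\sqrt{y_i}|$, and let $\mathcal I=\{i:x_i\le S^{-1/2}\}$. Define the non-increasing sequences
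$$e_l=\sum_{i\in\mathcal I}|\Delta_i|\,N(2^ls_i),\qquad V_l=S\sum_{i\in\mathcal I}\Delta_i^2\,N(2^ls_i).$$
Note that $e_l\le16e_{l+1}$. We use two lemmas, proved in Sections 3.2.1 and 3.2.2.

**Lemma 3.** *The following hold for every pair.*

1. *$e_l\le3\cdot2^{-l}$ and $V_l\lesssim4^{-l}$.*
2. *$|\mathbb E\hat d_l-d|\lesssim e_l+2^{-l}S^{-1/4}$ and $\mathrm{Var}(\hat d_l)\lesssim4^{-l}S^{-1/4}$.*
3. *$\sum_{l=0}^K4^l\,\mathbb E\hat V_l\lesssim1$.*
4. *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\lesssim K^3S^{-1/4}$ on which $\hat V_l\gtrsim V_l$ for all $l\le K$.*

**Lemma 4.** *With $0/0=0$, we have $\sum_{l\ge0}(e_l^2-e_{l+1}^2)/V_l\le1024$.*

**Number of samples.** The number of samples at level $l$ is independent of the event $\{U\le\pi_l\}$. By (2) and Lemma 3,
$$\sum_{l=0}^K4^l\,\mathbb E\pi_l\le b+4^b\sum_{j=0}^K4^j\,\mathbb E\hat V_j\lesssim K^{1/r}.$$
So the expected total cost is at most $C_14^KK^{1/r}e^\varepsilon S/\ln S$, for a constant $C_1\ge1$ that depends only on $C$.

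**Bias.** Averaging over $U$ gives $\mathbb EZ=\mathbb E\hat d_K$. Hence $|\mathbb EZ-d|\lesssim2^{-K}$.

**Second moment.** Put $1/\pi_{-1}=0$. Expanding the square and averaging over $U$ gives, as in [RG15],
$$\mathbb E_UZ^2=\sum_{l,j=0}^K\frac{(\hat d_l-\hat d_{l-1})(\hat d_j-\hat d_{j-1})}{\pi_{\min\{l,j\}}}=\sum_{l=0}^K\Big(\frac1{\pi_l}-\frac1{\pi_{l-1}}\Big)(\hat d_K-\hat d_{l-1})^2 .$$
The $\hat d_l$ are independent of the $\pi_l$. Lemma 3 gives $\mathbb E\hat d_K^2\lesssim1$. For $1\le l\le K$, it also gives
$$\mathbb E(\hat d_K-\hat d_{l-1})^2\lesssim e_l^2+4^{-l}S^{-1/4}.$$
Since $1/\pi_l\le K4^l$ by (3),
$$\mathbb EZ^2\lesssim1+K^2S^{-1/4}+\mathbb E\,\Gamma,\qquad\text{where}\quad\Gamma=\sum_{l=1}^K\Big(\frac1{\pi_l}-\frac1{\pi_{l-1}}\Big)e_l^2 .$$

We always have $\Gamma\le9K^2$. On $\mathcal G$, we have $\pi_l\gtrsim V_l$ for $l\le K$, because $V_l$ is non-increasing and $V_l\lesssim4^{-l}$. Summation by parts and Lemma 4 then give
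$$\Gamma\le\sum_{l\ge1}\frac{e_l^2-e_{l+1}^2}{\pi_{\min\{l,K\}}}\lesssim\sum_{l\ge1}\frac{e_l^2-e_{l+1}^2}{V_l}\lesssim1\qquad\text{on }\mathcal G .$$
Thus $\mathbb EZ^2\lesssim1+K^5S^{-1/4}\lesssim1$.

**Choice of $K$.** These bounds are uniform in the pair. The average of $4^K$ independent copies of $Z$ therefore estimates $\bar d_\varepsilon(\Pi)$ with mean squared error $\lesssim4^{-K}$.

Let $K$ be the largest integer with $C_14^K(\ln M)^{1/r}\le M$. For large $S$ we have $1\le K\le\ln M$. The expected cost is then at most $n$, and $4^{-K}\lesssim L^{1/r}/M$. ∎

#### 3.2.1 Proof of Lemma 3

At level $l$, Lemma 1 applies to symbol $i$ with $\theta_i=2^ls_i/t$ and $h_i=\mathbb I\{\Delta_i>0\}$. From $\sqrt{x_i}+\sqrt{y_i}\le2\sqrt{x_i}+s_i/\sqrt S$ we get
$$|\Delta_i|\,N(2^ls_i)\le2^{1-l}\sqrt{x_i/S}+4^{-l}/S,\qquad S\Delta_i^2\le8x_is_i^2+2s_i^4/S. \tag{6}$$
Summing the first inequality gives $e_l\le3\cdot2^{-l}$. For every $s\ge0$ we have $\sum_l(2^ls)^2N(2^ls)\lesssim1$ and $s^4N(2^ls)\le16^{-l}$. The second inequality therefore gives
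$$\sum_{l\ge0}4^lS\sum_{i=1}^S\Delta_i^2N(2^ls_i)\lesssim1. \tag{7}$$
This proves part 1.

There are at most $\sqrt S$ symbols outside $\mathcal I$. By (6) and Cauchy–Schwarz, they contribute at most $3\cdot2^{-l}S^{-1/4}$ to $\sum_i|\Delta_i|N(2^ls_i)$. Together with Lemma 1, this gives the bias bound in part 2.

For the variances, write $m=m_l$. We have
$$\mathbb E\hat\Delta_i^2=\Delta_i^2+\frac{x_i+y_i}m\le\Big(8x_i+\frac{2\theta_i^2}m\Big)\frac{1+\theta_i^2}m .$$
Consequently,
$$(\mathbb E\hat\Delta_i^2)^j\,e^{-\theta_i^2}\lesssim\Big(\frac{x_i+1/m}m\Big)^j,\qquad j=1,2 .$$
Lemma 1 bounds both $\mathbb E(\hat H_i-h_i)^2$ and $\mathbb E\hat\chi_i^2$ by a constant times $tA_1^{2t}e^{-\theta_i^2}$. Also,
$$\hat\Delta_i\hat H_i-\Delta_ih_i=h_i(\hat\Delta_i-\Delta_i)+\hat\Delta_i(\hat H_i-h_i),\qquad h_i\mathrm{Var}(\hat\Delta_i)\le2x_i/m .$$
Different symbols are independent, so
$$\mathrm{Var}(\hat d_l)\lesssim tA_1^{2t}\,\frac{1+S/m}{m}\lesssim t^5A_1^{2t}\,4^{-l}S^{-1},$$
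$$\mathrm{Var}(\hat v_l)\lesssim tA_1^{2t}\,\frac{S^2}{m^2}\sum_i\big(x_i^2e^{-x_i\sqrt S}+m^{-2}\big)\lesssim t^9A_1^{2t}\,16^{-l}S^{-1/2}.$$
Choose $c_0=1/(10\ln A_1)$. Then $t^9A_1^{2t}\lesssim S^{1/4}$, and $t\ge2$ for large $S$. This completes part 2 and gives $\mathrm{Var}(\hat v_l)\lesssim16^{-l}S^{-1/4}$.

Next, $\mathbb E\hat v_l=S\sum_i\Delta_i^2e^{-x_i\sqrt S}\,\mathbb E\hat\chi_i$. Lemma 1 and (7) show that
$$\mathbb E\hat v_l\gtrsim S\sum_{i\in\mathcal I}\Delta_i^2\,\mathbb I\{2^ls_i\le1\},\qquad\sum_l4^l\,\mathbb E\hat v_l\lesssim1 .$$
Put $\bar V_l=8^{-l}+\sum_{j\le l}8^{j-l}\mathbb E\hat v_j$. Then $\sum_l4^l\bar V_l\lesssim1$.

We also have $\bar V_l\gtrsim V_l$. Indeed, if $s_i\le1$ and $j\le l$ is the largest index with $2^js_i\le1$, then $N(2^ls_i)\le16\cdot8^{j-l}$. By (6), the symbols with $s_i>1$ contribute at most $10\cdot16^{-l}$ to $V_l$.

Finally, the noise $\xi_l=\sum_{j\le l}8^{j-l}(\hat v_j-\mathbb E\hat v_j)$ satisfies $\mathbb E\xi_l^2\lesssim16^{-l}S^{-1/4}$, and
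$$|\hat V_l-\bar V_l-4^{-l}/K|\le|\xi_l| .$$
Hence $\sum_{l\le K}4^l\mathbb E\hat V_l\lesssim1+KS^{-1/8}\lesssim1$, which is part 3. For part 4, let $\mathcal G$ be the event that $|\xi_l|\le4^{-l}/K$ for all $l\le K$, and apply Chebyshev's inequality. ∎

#### 3.2.2 Proof of Lemma 4

We follow the usual proof of Hardy's inequality. If $V_0=0$, then all terms vanish. Otherwise, for large $l$, both $e_l$ and $V_l$ are fixed positive multiples of $16^{-l}$. The sum, which we call $\Sigma$, is therefore finite.

Put $w_l=S^{-1}\sum_{i\in\mathcal I}\big(N(2^ls_i)-N(2^{l+1}s_i)\big)$, so that $\sum_lw_l\le1$. By Cauchy–Schwarz, $(e_l-e_{l+1})^2\le w_l(V_l-V_{l+1})$. A second application gives
$$\Sigma\le2\sum_l\frac{e_l(e_l-e_{l+1})}{V_l}\le2\Big(\sum_l\frac{e_l^2(V_l-V_{l+1})}{V_l^2}\Big)^{1/2}.$$
On the other hand, summation by parts and $e_{l+1}\ge e_l/16$ give
$$\Sigma\ge\sum_le_{l+1}^2\Big(\frac1{V_{l+1}}-\frac1{V_l}\Big)\ge\frac1{256}\sum_l\frac{e_l^2(V_l-V_{l+1})}{V_l^2}.$$
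Thus $\Sigma\le32\sqrt\Sigma$. ∎

### 3.3 Proof of Theorem 2

We use the pairs $(P,Q_\phi)$ of Section 3.1.2. Samples from the known $P$ carry no information, so we ignore them.

**Reduction to a fixed budget.** Put $\bar n=20n$. Stop the estimator just before any round that would take its total above $\bar n$ samples. By Markov's inequality, this changes the output with probability at most $0.05$. After relabeling the pairs in order of first use, the stopped estimator reads at most $\bar n$ samples from each of the first $\bar n$ pairs.

Suppose that its output laws under two populations $\Pi_0,\Pi_1$ are within total variation distance $0.2$. Then those of the original estimator are within $0.3$. Le Cam's two-point argument bounds its worst-case risk below by a constant times
$$\big(\bar d_\varepsilon(\Pi_1)-\bar d_\varepsilon(\Pi_0)\big)^2. \tag{8}$$
Let $\zeta=(2\bar n+S)S^{-D}$. By (1), $\bar n^2\zeta\lesssim1/S$.

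**Unrestricted rounds.** For a function $f$ on $\mathbb R$, write $f_T(x)=Tf(Tx)$. Let
$$\rho(x)=\frac2\pi(1+x^2)^{-2},$$
a probability density with second moment one. Fix a real, even Schwartz function $g$ such that $\mathcal Fg$ is non-positive, vanishes on $[-1,1]$, and is negative on $[2,3]$. Scale it so that $|g|\le\rho$. The Fourier series of $|\sin x|$ gives
$$\Phi(g_T)=\frac2\pi\sum_{j\ge1}\frac{-\mathcal Fg(2j/T)}{4j^2-1}\gtrsim\frac1T,\qquad T\ge2 . \tag{9}$$

Take $T=\sqrt{\bar n/\gamma}\asymp\sqrt M$, which exceeds $2D\ln S$ for large $S$. Generate two populations from the probability measures $\rho_T$ and $\rho_T+g_T$. By Lemma 2, the laws of all the accessible samples differ by at most $\bar n\zeta\le0.2$. Now (8) and (9) give $R_\infty\gtrsim1/M$.

**Constructing two populations for $r$ rounds.** The next lemma, proved in Section 3.3.1, provides a sequence of modifications of a prior. Each modification is invisible below a given frequency.

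**Lemma 5.** *There is a universal $A_2\ge1$ with the following property. Let $r\ge1$, $B\ge4A_2^2$ and $T>0$. Put $\Lambda=4A_2r$ and $T_k=TB^{(k-r)/2}$. There are finite signed measures $\tau_0,\dots,\tau_r$ of total mass zero, each the sum of a density and an atom at zero, such that:*

1. *$\mathcal F\tau_k=0$ on $[-T_{k-1},T_{k-1}]$ for $1\le k\le r$;*
2. *the density of $\tau_0+\dots+\tau_k$ is at least $B^{k-r}\rho_{T_k}/(3r)$ for $0\le k\le r$;*
3. *$\tau_k(\{0\})\ge-2\Lambda^2B^{k-r}$ for $0\le k\le r$.*

Let $l$ range over the integers with $M^{0.4}\le2^l\le M^{0.45}$. Let $K\asymp L$ be their number, and put $B=K^{1/r}$. If $B<4A_2^2$, the claim follows from $R_r\ge R_\infty$. So assume $B\ge4A_2^2$.

Apply Lemma 5 with $T=2^l$, and denote the results by $\tau_{l,k}$ and $T_{l,k}$. For large $S$,
$$T_{l,k}\ge M^{0.4}/\sqrt K\ge2D\ln S . \tag{10}$$
Set
$$\kappa=\frac1{8\Lambda^2(r+1)},\qquad\eta^2=\frac{B\gamma}{100\,r\bar n}\asymp\frac B{rM}.$$
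Then $\eta^24^l\le KM^{-0.1}\le1/2$ for all our $l$, again for large $S$.

For $s\in\{0,1\}$, a pair from $\Pi_s$ has the following independent hidden variables:

- coins $\omega_{l,k}\sim\mathrm{Bernoulli}(1/B)$, for $1\le k\le r$;
- signs $\sigma_l\in\{\pm1\}$, with $\mathbb E\sigma_l=s\,\eta2^l$.

Put $I_{l,k}=\omega_{l,1}\cdots\omega_{l,k}$ and $I_{l,0}=1$. Consider the following steps.

| Step | Frequency | Proposed addition | Load |
|---|---|---|---|
| $(l,0)$ | $0$ | $\kappa\tau_{l,0}$ | $2\kappa\Lambda^2B^{-r}$ |
| $(l,k)$, $1\le k\le r$ | $T_{l,k-1}$ | $\kappa I_{l,k}\tau_{l,k}$ | $2\kappa\Lambda^2I_{l,k}B^{k-r}$ |
| $(l,r+1)$ | $T_{l,r}=2^l$ | $\frac{\kappa}{3r}I_{l,r}\sigma_l\,g_{2^l}$ | $0$ |

A step of frequency $T$ is *executed* if the total load of all steps of frequency at most $T$, executed or not, is at most one. Let $\nu$ be $\delta_0$ plus the executed additions.

This is a probability measure. For each $l$, the executed steps form an initial segment. The density is therefore non-negative, by part 2 of Lemma 5 and $|g|\le\rho$. The atom at zero is non-negative by part 3 and the load condition. The total mass is one. The same reasoning applies if we keep only the steps below any given frequency.

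The pair is $(P,Q_\phi)$, where the $\phi_i$ are independent draws from $\nu$.

**Separation condition.** Since $B^r=K$, the expected total load is $2\kappa\Lambda^2(r+1)=1/4$. The steps with one given $l$ always have total load at most $1/4$. Given $I_{l,r}=1$, the expected total load is thus at most $1/2$. By Markov's inequality, every step is then executed with conditional probability at least $1/2$.

Also $\mathbb P(I_{l,r}=1)=1/K$. The signs are independent of the coins, and only their law depends on $s$. By (9),
$$\bar d_\varepsilon(\Pi_1)-\bar d_\varepsilon(\Pi_0)\ge\sum_l\frac1{2K}\cdot\frac\kappa{3r}\cdot\eta2^l\,\Phi(g_{2^l})\gtrsim\frac\eta{r^4}. \tag{11}$$

**An idealized experiment.** Define the thresholds
$$u_{l,k}=\gamma T_{l,k}^2=\gamma4^lB^{k-r},\qquad0\le k\le r .$$
Once $m$ samples of a pair have been requested, we *disclose* its coins $\omega_{l,k}$ with $u_{l,k-1}<m$. We also disclose its signs $\sigma_l$ with $u_{l,r}<m$ and $I_{l,r}=1$.

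For $m\ge1$, let $\nu_m$ be obtained by keeping only the steps of frequency less than $\sqrt{m/\gamma}$. It is determined by the disclosed variables, because execution of a step never depends on a step of higher frequency.

By (10), each omitted addition has Fourier transform zero on $[-T,T]$, where $T=\max\{\sqrt{m/\gamma},\,2D\ln S\}$. Lemma 2 therefore gives
$$\mathrm{TV}(F_\nu^m,F_{\nu_m}^m)\le\zeta,\qquad m\le\bar n .$$

In the idealized experiment, draw the $m$-th sample of a pair from its conditional law under $F_{\nu_m}^m$, given the previous samples of that pair. On histories of probability zero, use any fixed law. Let $\tilde F^m$ be the resulting law of the first $m$ samples, given all the hidden variables. Then
$$\begin{aligned}\mathrm{TV}(\tilde F^m,F_\nu^m)&\le\mathrm{TV}(\tilde F^m,F_{\nu_m}^m)+\zeta\\&=\mathrm{TV}(\tilde F^{m-1},F_{\nu_m}^{m-1})+\zeta\ \le\ \mathrm{TV}(\tilde F^{m-1},F_\nu^{m-1})+2\zeta .\end{aligned}$$
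Under either population, the real and idealized laws of all the accessible samples thus differ by at most $2\bar n^2\zeta$.

We now work in the idealized experiment. Its transcript consists of the estimator's randomness, the disclosed variables and the samples. The samples are generated from disclosed variables by rules that do not depend on $s$. Hence, given the transcript so far, the undisclosed variables keep their independent prior laws.

**Using the limit on rounds.** Fix one pair. Let $0=n_0\le n_1\le\dots\le n_r$ be its cumulative sample counts after each round.

If $\sigma_l$ is disclosed, then the $r+1$ thresholds $u_{l,0}<\dots<u_{l,r}$ lie in the $r$ intervals $[n_{j-1},n_j)$. Two consecutive thresholds must lie in the same interval. So one of the events
$$\mathcal E_{l,k,j}=\{n_{j-1}\le u_{l,k}\ \text{ and }\ u_{l,k+1}<n_j\},\qquad0\le k<r,\quad1\le j\le r,$$
occurs, and also $I_{l,r}=1$.

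The event $\mathcal E_{l,k,j}$ is determined before the answers of round $j$ arrive. On this event, the coins $\omega_{l,k+1},\dots,\omega_{l,r}$ are still undisclosed at that time. Therefore
$$\mathbb P(\mathcal E_{l,k,j},\ I_{l,r}=1)\le B^{k-r}\,\mathbb P(\mathcal E_{l,k,j}).$$
For fixed $l$ and $k$, these events are disjoint in $j$, and each implies $n_r>u_{l,k+1}$. Since $\gamma4^lB^{k-r}=u_{l,k+1}/B$,
$$\sum_l\gamma4^l\,\mathbb P(\sigma_l\text{ is disclosed})\le\frac1B\sum_{k=0}^{r-1}\mathbb E\sum_lu_{l,k+1}\,\mathbb I\{u_{l,k+1}<n_r\}\le\frac{4r}{3B}\,\mathbb E\,n_r . \tag{12}$$
The last inequality holds because $u_{l,k+1}$ is geometric in $l$, with ratio $4$.

**Total variation condition.** Within each round, list the new coins first, then the new signs, and then the samples. Only the signs contribute to the chain rule for the Kullback–Leibler divergence of the transcript under $\Pi_0$ from that under $\Pi_1$. A disclosed $\sigma_l$ contributes
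$$-\tfrac12\ln(1-\eta^24^l)\le\eta^24^l .$$
Summing (12) over the pairs, we find that the divergence is at most
$$\eta^2\cdot\frac{4r\bar n}{3B\gamma}=\frac1{75}.$$
By Pinsker's inequality, the idealized transcripts are within total variation distance $0.1$. The real outputs of the stopped estimator are then within $0.1+4\bar n^2\zeta\le0.2$, for large $S$. Finally, (8) and (11) give
$$R_r\gtrsim\frac{\eta^2}{r^8}\gtrsim\frac{K^{1/r}}{r^9M}\gtrsim\frac{L^{1/r}}{r^9}\,\frac{e^\varepsilon S}{n\ln n}.\qquad∎$$

#### 3.3.1 Proof of Lemma 5

For $a>0$, let $\mu_a=a^2(\rho_a-\delta_0)$. This is an even signed measure with total mass zero and second moment one. Fix a real, even Schwartz function $\psi$ with $\mathcal F\psi=1$ on $[-1,1]$.

We first show that smoothing $\mu_{a'}$ at a coarser scale leaves little more than its second moment. For a universal $A_2\ge1$ and all $a'\ge a>0$, we claim the pointwise bound
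$$\big|\psi_a*\mu_{a'}-\tfrac12(\psi_a)''\big|\le A_2\,\frac a{a'}\,a^2\rho_a . \tag{13}$$
By scaling, it suffices to take $a=1$. The difference at $x$ equals $\int E(x,y)\,(a')^2\rho_{a'}(y)\,dy$, where
$$E(x,y)=\frac{\psi(x+y)+\psi(x-y)}2-\psi(x)-\frac{y^2}2\psi''(x).$$
We have $(a')^2\rho_{a'}(y)\le1/(a'y^4)$. Put $Y=(1+|x|)/2$.

For $|y|\le Y$, Taylor's theorem and the decay of $\psi^{(4)}$ give $|E(x,y)|\lesssim y^4Y^{-5}$. This range contributes $\lesssim Y^{-4}/a'$. The range $|y|>Y$ contributes at most a constant times
$$\frac{Y^{-4}\|\psi\|_1+|\psi(x)|+|\psi''(x)|}{a'}\lesssim\frac{Y^{-4}}{a'} .$$
Since $Y^{-4}\asymp\rho(x)$, this proves (13).

Now put $\beta=r/(r+1)$, and define
$$\bar\mu_k=\mu_{\Lambda T_k}+\frac1r\mu_{T_k},\qquad\vartheta_k=\beta\bar\mu_{k+1}-\mu_{\Lambda T_k},$$
$$\tau_0=T^{-2}\bar\mu_0,\qquad\tau_{k+1}=T^{-2}\beta^k\big(\vartheta_k-\psi_{T_k}*\vartheta_k\big)\quad(0\le k<r).$$
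These measures have total mass zero. Part 1 holds because $\mathcal F\psi_{T_k}=1$ on $[-T_k,T_k]$. The atom of $\tau_k$ is at least $-(\Lambda^2+1/r)T_k^2/T^2$, which gives part 3.

The three measures $\mu_a$ in $\vartheta_k$ have coefficients $\beta$, $\beta/r$ and $-1$, which sum to zero. The second-derivative terms in (13) therefore cancel, and
$$|\psi_{T_k}*\vartheta_k|\le A_2\Big(\frac1{\Lambda\sqrt B}+\frac1{r\sqrt B}+\frac1\Lambda\Big)T_k^2\rho_{T_k}\le\frac1rT_k^2\rho_{T_k}.$$
By induction on $k$,
$$T^2(\tau_0+\dots+\tau_k)=\beta^k\bar\mu_k+\sum_{j<k}\beta^j\Big(\frac1r\mu_{T_j}-\psi_{T_j}*\vartheta_j\Big).$$
Each term of the last sum has a non-negative density. The density of $\beta^k\bar\mu_k$ is at least $T_k^2\rho_{T_k}/(3r)$, since $\beta^k\ge1/e$. This proves part 2. ∎

## 4 Conclusion

When $e^\varepsilon S^{1+c}\le n\le S^C$, an audit over random databases with a fixed number $r$ of rounds has effective sample size of order $n(\ln n)^{1-1/r}$. The full amplification found in [LO19] extends to this setting, but only if the number of rounds grows with $n$.

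Three questions remain open. Our bounds differ by a polynomial factor in $r$, so the number of rounds needed for the single-pair rate is known only up to a factor $O(\ln\ln\ln n)$. We have not treated budgets outside (1). In particular, when $n$ is extremely large compared with $S$, the noise in our allocation statistics is no longer negligible. Finally, our results concern the mean of $d_\varepsilon$ over databases. Its quantiles, which define random differential privacy directly, may have a different trade-off.

## References

[CG18] C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. *Computational Complexity*, 2018.

[CJKL22] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[CL11] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

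[Cur27] Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.

[DJRT13] K. Dixit, M. Jha, S. Raskhodnikova and A. Thakurta. Testing the Lipschitz property over product distributions with applications to data privacy. *TCC*, 2013.

[GG19] M. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 2019.

[GH19] M. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[GM18] A. Gilbert and A. McMillan. Property testing for differential privacy. arXiv:1806.06427, 2018.

[HRW12] R. Hall, A. Rinaldo and L. Wasserman. Random differential privacy. *Journal of Privacy and Confidentiality*, 2012.

[JHW18] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

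[LO19] X. Liu and S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.

[LV21] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[McL11] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.

[PRCS16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[RG15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[VV11] G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

[WBHJT22] Y. Wang, T. Baharav, Y. Han, J. Jiao and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022.

[WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
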